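# Neural Dueling Bandits in Polynomial Time: Fixed Architectures, Arbitrary Weights, Unknown Context Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Known guarantees for neural dueling bandits either linearize a network whose width grows with the horizon or assume an oracle that trains the network. We give a polynomial-time algorithm that needs neither. The utility may be any network of fixed architecture built from standard components such as ReLU, threshold, sigmoid, GELU and softmax units. Its weights are arbitrary, provided its values have constant scale. Contexts come from an unknown density within a constant factor of a well-conditioned log-concave one. With $K$ arms in $\mathbb R^d$ and one Bradley–Terry comparison per round, the regret is $O(Kd\,T^{1-c})$, where $c>0$ does not depend on $d$, $T$ or the weights. The same method learns all these networks from noisy values to error $\epsilon$ in time $(d/\epsilon)^{O(1)}$. We also prove that, for statistical query algorithms, the exponent must depend on the architecture and $\sqrt T$ regret is impossible.

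## 1 INTRODUCTION

In contextual dueling bandits (Dudík et al., 2015), a learner sees a set of items, picks two, and is told which one a user prefers. The preference is usually driven by a hidden utility. Linear utilities are well understood, but applications model the utility by a neural network.

Verma et al. (2025) analyzed this problem through the neural tangent kernel (NTK). Oh, Park and Paik (2025) restricted exploration to the last layer and lowered the required width from $T^{14}$ to $T^6$. Their $\sqrt T$ bound assumes that a kernel norm of the approximation error is $O(1)$. This assumption does not follow from the utility being a small network, since fixed random features cannot efficiently approximate even one unknown neuron (Yehudai and Shamir, 2019). The question behind this line of work therefore remains:

> If the utility really is a neural network, can an efficient algorithm find its representation from comparisons and obtain polynomially sublinear regret?

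We answer yes for every fixed architecture with standard activations, over a nonparametric class of unknown context distributions. We know of no earlier polynomial-time guarantee with this generality in the activations or in the inputs, even when exact utility values are observed.

**Table 1.** Oracle-free guarantees. Below the first row, the size of the target network is a constant.

| Work | Target | Inputs | Feedback | Guarantee |
|---|---|---|---|---|
| Verma et al. (2025); Oh et al. (2025) | bounded NTK-type norm | arbitrary | duels | $\sqrt T$ regret at width $T^{14}$; $T^6$ |
| Chen et al. (2021); Diakonikolas et al. (2025) | Lipschitz bias-free ReLU | Gaussian | values | time $\mathrm{poly}(d)\,2^{\mathrm{poly}(1/\epsilon)}$ |
| Chen et al. (2023) | bias-free ReLU, one hidden layer | Gaussian | values | time $(d/\epsilon)^{O(1)}$ |
| This paper | any depth, biases, standard activations | unknown, regular | duels or values | time $(d/\epsilon)^{O(1)}$, regret $O(Kd\,T^{1-c})$ |

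There are two obstacles. First, once the inputs are not Gaussian, correlations with the label no longer lie in the span of the first layer. Second, unrestricted weights create very thin features whose positive and negative parts almost cancel in every low-degree statistic.

Our method, **Localized Cumulant Dueling Bandits** (LCDB), never recovers the first layer. It finds a direction with constant correlation with that layer, zooms in along it, and repeats. After $O(\log(1/\epsilon))$ steps the utility is nearly constant in the remaining window, and the window still has mass $\epsilon^{O(1)}$. To prevent cancellation, the analysis uses a nonnegative surrogate for the local variance, which can be measured from duels.

The paper makes three contributions.

1. It gives a polynomial-time learner for every function of a few linear forms whose level sets are topologically simple (Theorem 1 and Corollary 1).
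2. It gives a polynomial-time regret guarantee for neural dueling bandits, with no kernel assumption, width requirement or oracle (Theorem 2).
3. It proves statistical query lower bounds that explain the form of this guarantee (Theorem 3).

## 2 RELATED RESULTS

**Contextual Dueling Bandits.** Di et al. (2024) give variance-aware bounds for linear utilities. For general classes, Dudík et al. (2015) enumerate policies or call a classification oracle, and Saha and Krishnamurthy (2022) call an online regression oracle. These reductions leave open how to fit a network efficiently.

**Learning Neural Networks.** Besides the work in Table 1, Diakonikolas, Diakonikolas, Wang and Zarifis (2026) and Zheng (2026) learn positive one-hidden-layer ReLU networks under Gaussian inputs in fully polynomial time. Damian, Lee and Bruna (2025) determine the sample complexity in $d$ of efficient subspace recovery in Gaussian multi-index models, with constants that depend on the particular target. Our constants are uniform over the weights. Beyond Gaussian inputs, the closest work we know is that of Diakonikolas, Kane and Ma (2026) and Diakonikolas, Iakovidis, Kane and Ma (2026). They learn Boolean concepts, including functions of halfspaces, under log-concave and Gaussian-smooth marginals. They also tolerate adversarial label noise, which we do not.

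**Techniques.** Gaussian reweighting is a discrete form of Eldan's (2013) stochastic localization. We view it as a sequence of noisy observations, following El Alaoui and Montanari (2022). Iteratively adapted kernels appear in Hristache et al. (2001). Conditioning on earlier directions and transforming labels are central to Chen et al. (2021), Diakonikolas et al. (2025) and Damian et al. (2025). Iterating the Poincaré inequality on moment-corrected polynomials follows Liu and Li (2022). Lemma A.1 is Vitushkin's counting argument (see Yomdin and Comte, 2004). The lower bound uses the rotational symmetry of Diakonikolas et al. (2020) and the counting argument of Szörényi (2009).

## 3 PROBLEM SETTING

**Contextual Dueling Bandits.** In round $t\le T$ the learner sees $x_{t,1},\dots,x_{t,K}\in\mathbb R^d$, drawn independently from an unknown density $p$, where $K\ge2$. It selects arms $a_t,a_t'$, possibly equal, and observes a bit $o_t$ with
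$$\mathbb P(o_t=1)=g\big(u(x_{t,a_t})-u(x_{t,a'_t})\big),\qquad g(s)=\frac1{1+e^{-s}}.$$

**Utility Function.** We use only one property of networks.

**Definition 1.** A Borel function $f:\mathbb R^k\to\mathbb R$ is *$b$-tame* if, for every level $s$ and every affine subspace $P$, the sets $P\cap\{f>s\}$ and $P\cap\{f\le s\}$ have at most $b$ connected components in total. A function on $\mathbb R^d$ is *$(k,b)$-tame* if it equals $f(Ax)$ for such an $f$ and some $A\in\mathbb R^{k\times d}$.

Fix an architecture whose input enters through a layer of $k$ neurons. Suppose it uses arithmetic, comparisons, roots, $\exp$, $\log$ and the Gaussian distribution function. This covers ReLU, threshold, sigmoid, tanh, GELU, softmax attention and normalization. All these operations are definable in one o-minimal structure (Speissegger, 1999). In such a structure, the members of a definable family have a uniformly bounded number of connected components (van den Dries, 1998, Chapter 3). Apply this fact with $s$, $P$, the biases and the later weights as parameters. It follows that **the network is $(k,b)$-tame, with $b$ depending only on the architecture**. All convex functions of $k$ linear forms are also tame.

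**Context Distribution.**

**Definition 2.** For $\kappa\ge1$, a density $p=e^{-V-H}$ is *$\kappa$-regular* if $|H|\le\kappa$ and both $V(x)-|x|^2/(2\kappa)$ and $\kappa|x|^2/2-V(x)$ are convex.

The perturbation $H$ need only be measurable. The class includes smoothed contexts $\bar x+N(0,I)$, where $\bar x$ has any distribution on a ball of constant radius (Lemma A.2).

### 3.1 Objective

We bound the expectation of the cumulative average regret
$$R_T=\sum_{t=1}^T\Big(\max_a u(x_{t,a})-\frac{u(x_{t,a_t})+u(x_{t,a'_t})}2\Big).$$
Running times count real arithmetic, elementary functions, standard linear algebra and Gaussian sampling.

## 4 METHOD

### 4.1 Nonlinear Utility Function Estimator

For a random vector $z$ and a scalar random variable $y$, define the joint cumulant tensors
$$\mathcal T_j(y)=\nabla_\zeta^j\Big|_{\zeta=0}\frac{\mathbb E[y\,e^{\zeta^\top z}]}{\mathbb E[e^{\zeta^\top z}]},\qquad \mathcal T(y)=\big(\mathcal T_1(y),\dots,\mathcal T_D(y)\big).$$
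Their entries are polynomials in the moments $\mathbb E[z^\alpha]$ and $\mathbb E[yz^\alpha]$ with $|\alpha|\le D$. The map $\mathcal T$ is linear and vanishes on constants. Lists of tensors carry the Euclidean norm. A *fibre* of a tensor is a vector in $\mathbb R^d$ obtained by fixing all indices but the first.

The estimator uses samples $(x,y,y')$ with two labels. The first label estimates the target, and the second estimates a convex function of it.

> **Algorithm 1: Prediction at $x^\star$.**
> The input is $N+1$ independent batches of $n$ samples. Set $\Lambda_0=I$ and $\omega_0\equiv1$. For $i=0,\dots,N-1$:
> 1. Weight batch $i$ proportionally to $\omega_i(x)$ and put $z=\Lambda_i^{1/2}x$. Compute $\mathcal T(y)$ and $\mathcal T(y')$ under this empirical law.
> 2. Take an orthonormal basis of their span. Draw one of the fibres of the basis elements, with probability proportional to squared length, and normalize it to get $e_i$. If the span is zero, use any unit vector.
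> 3. Put $v_i=\Lambda_i^{1/2}e_i$ and $s_i=v_i^\top x^\star+\xi_i$, with fresh $\xi_i\sim N(0,1)$.
> 4. Set $\Lambda_{i+1}=\Lambda_i+v_iv_i^\top$ and $\omega_{i+1}(x)=\omega_i(x)e^{-(s_i-v_i^\top x)^2/2}$.
>
> Return $\widehat F(x^\star)$, the $\omega_N$-weighted mean of $y$ in batch $N$, clipped to $[0,1]$.

### 4.2 Arm Selection and the Dueling Algorithm

Let $G(a)=\mathbb E_{x'\sim p}\,g(a-u(x'))$. The win probability $F=G\circ u$ orders items exactly as $u$ does. The outcome of a duel serves as the first label. The second label is the same outcome weighted by a rough estimate of the opponent's strength.

> **Algorithm 2: LCDB.**
> 1. Duel arms 1 and 2. On each of an odd number of batches, regress $o_t$ on polynomials of degree $J$ in $x_{t,1}$ and clip the fit to $[0,1]$. Let $Q$ be the pointwise median of the fits.
> 2. Duel arms 1 and 2 for $(N+1)n$ more rounds. Store the samples $\big(x_{t,1},\,o_t,\,o_tQ(x_{t,2})\big)$.
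> 3. In every later round, run Algorithm 1 at each item. Set $a_t=a'_t\in\arg\max_a\widehat F(x_{t,a})$.

For accuracy $\epsilon$, the degrees $D$ and $J$ are constants, there are $O(\log(1/\epsilon))$ batches, and each batch has size $(d/\epsilon)^{O(1)}$.

## 5 REGRET ANALYSIS

**Assumption 1.** The density $p$ is $\kappa$-regular, $u$ is $(k,b)$-tame, and $\mathbb E e^{4|u(x)|}\le B$.

**Assumption 2.** $\operatorname{Var}u(x)\ge1/B$.

These assumptions impose no continuity, margin or conditioning on the network. The learner knows only $k,b,\kappa,B$. Assumption 2 is used only to construct the second label from duels.

Call a $C^2$ function $\psi$ on a subinterval of $[0,1]$ *$\beta$-curved* if $|\psi'|\le\beta$ and $1/\beta\le\psi''\le\beta$. For a subspace $L$, let $Y_L$ denote the list of tensors $Y$ projected onto $L$ in every index. The analysis rests on the following lemma.

**Lemma 1.** *There are an even integer $D$ and a constant $c>0$, depending only on $k,b,\kappa,\beta$, with the following property. Let $z$ have a $\kappa$-regular density and let $\dim L\le k$. Let $F$ be a $b$-tame function of $\Pi_Lz$ with values in the domain of a $\beta$-curved $\psi$. Then for some $|\lambda|\le\beta$, the list $Y=\mathcal T(\psi(F))-\lambda\mathcal T(F)$ satisfies*
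$$\|Y_L\|\ge c\max\{\|Y\|,\ \operatorname{Var}F\}.$$

Thus a constant fraction of $Y$ lies in the relevant subspace, however large $d$ is and however thin the features of $F$ are. The proof has three steps.

- Tameness gives a cube of constant size on which $F$ is nearly flat relative to its standard deviation.
- Subtracting a tangent line from $\psi(F)$ gives a nonnegative function that is small on this cube. Reweighting by this function must change a low-order moment in $L$.
- Regularity bounds the change in all other directions by the change in $L$.

Gaussian reweighting preserves regularity, so the lemma can be applied at every step of Algorithm 1.

**Theorem 1 (Learning tame functions).** *Let $x$ have a $\kappa$-regular density and let $F:\mathbb R^d\to[0,1]$ be $(k,b)$-tame. Suppose that $\mathbb E[y\mid x]=F(x)$ and $\mathbb E[y'\mid x]=\psi(F(x))$ for an unknown $\beta$-curved $\psi$, and that $\mathbb E[y^4+y'^4]\le\beta$. There is $C=C(k,b,\kappa,\beta)$ such that, for every $0<\epsilon\le1/2$, Algorithm 1 uses at most $(d/\epsilon)^C$ samples and operations and satisfies*
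$$\mathbb E\big(\widehat F(x^\star)-F(x^\star)\big)^2\le\epsilon^2$$
*at an independent copy $x^\star$ of $x$.*

**Corollary 1 (Real-valued labels).** *Under Assumption 1, suppose the labels are $u(x)+\xi$, where $\xi$ is independent of $x$, $\mathbb E\xi=0$ and $\mathbb E\xi^8\le B$. The law of $\xi$ may be unknown. Then $u$ can be learned to mean squared error $\epsilon^2\le1/4$ in time $(d/\epsilon)^{C(k,b,\kappa,B)}$.*

**Theorem 2 (Regret).** *Under Assumptions 1 and 2, there are $C,c>0$, depending only on $k,b,\kappa,B$, such that LCDB runs in time polynomial in $d,K,T$ and*
$$\mathbb E R_T\le C\,K\,d\,T^{1-c}.$$

To assess the form of this bound, take $K=2$ and $p=N(0,I)$. A *statistical query learner with tolerance $\tau$* adaptively chooses functions $\phi(x,x',o)\in[-1,1]$ of a random duel and receives their expectations to within $\tau$. It then outputs an arm-selection rule. The usual proxy for $T$ samples is $\tau=T^{-1/2}$.

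**Theorem 3 (Lower bounds).** *Fix an integer $m\ge3$. There are $b$ and $c>0$ such that the following holds for all large $d$ and every statistical query learner making at most $e^{c\sqrt d}$ queries. For some $(3,b)$-tame $u$ with $|u|\le2$ and $\operatorname{Var}u\ge1$, and some valid answers to the queries, the expected regret per round of the output is at least*

*(a) $c$, if $\tau=d^{-m/8}$;*

*(b) $c\,\tau^{1/2+1/m}$, if $e^{-c\sqrt d}\le\tau\le1$.*

In this model, part (a) forces the exponent in Theorem 2 to tend to zero as the architecture grows. Part (b) corresponds to regret $T^{3/4-1/(2m)}$. It excludes $d^C\sqrt T$ even if $C$ may depend on the architecture.

## 6 CONCLUSION

Utilities computed by networks of fixed architecture can be learned from comparisons in polynomial time, without linearization and without knowing the context distribution.

The result establishes tractability and is not a practical algorithm, so we report no experiments. The exponent comes from a compactness argument and is very poor. Our regret bound does not subsume the $\sqrt T$ bounds that hold for arbitrary contexts under kernel assumptions. It remains open to find the best exponent, to remove Assumption 2, and to cover all log-concave distributions.

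---

# Supplementary Material

## ORGANIZATION OF THE SUPPLEMENTARY MATERIAL

Appendix A collects facts about tame functions and regular densities. Appendices B, C, D and E prove Lemma 1 and Theorems 1, 2 and 3, in that order.

The symbols $c,C$ denote positive constants that may change from line to line. They depend only on the fixed parameters of the statement being proved, and never on $d$, $\epsilon$, $K$ or $T$. Injective affine substitutions preserve tameness. After decreasing $k$ if necessary, we therefore assume that $A$ has orthonormal rows.

## A PRELIMINARIES

Call a set *mixed at level $s$* if it meets both $\{f>s\}$ and $\{f\le s\}$.

**Lemma A.1.** *Let $f:\mathbb R^l\to\mathbb R$ be $b$-tame, with $l\le k$. Cut a cube into $r^l$ equal closed subcubes. At any given level, at most $Cr^{l-1}$ of them are mixed.*

*Proof.* Color each point by its side of the level. In each mixed subcube, choose a mixed face of smallest dimension $j\ge1$. We show that a $j$-dimensional grid plane contains at most $b$ chosen faces.

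If $j=1$, the line consists of at most $b$ monochromatic intervals, and each mixed edge contains its own change of color. If $j\ge2$, all proper faces of the chosen face are monochromatic. Its boundary is connected, so the whole boundary has one color. The relative interior of the face then contains an entire component of the other color within the plane. There are at most $b$ such components.

There are $\binom lj(r+1)^{l-j}$ grid planes of dimension $j$, and each face lies in at most $2^l$ subcubes. Summing over $j\ge1$ proves the lemma. ∎

**Lemma A.2.** *Let $z$ have a $\kappa$-regular density.*

*(i) $\operatorname{Var}h(z)\le C\,\mathbb E|\nabla h(z)|^2$ for smooth $h$.*

*(ii) If $\dim L\le k$, the density of $w=\Pi_L(z-\mathbb Ez)$ on $L$ lies between $ce^{-C|w|^2}$ and $Ce^{-c|w|^2}$.*

*Also, if $|\bar x|\le R$, then $\bar x$ plus independent $N(0,I)$ noise is $\max(2,R^2)$-regular.*

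*Proof.* The density of $z$ is within a factor $e^{2\kappa}$ of $\pi^\circ\propto e^{-V}$. By the Brascamp–Lieb inequality, $\pi^\circ$ satisfies (i) with constant $\kappa$. Comparing densities gives (i).

Let $e^{-V_L}$ be the marginal of $\pi^\circ$ on $L$. The function $V_L-|\cdot|^2/(2\kappa)$ is convex by Prékopa's theorem. The function $\kappa|\cdot|^2/2-V_L$ is convex because integrals of log-convex functions are log-convex. So the marginal lies between two Gaussian functions centered at its mode. The same holds for $\Pi_Lz$, whose mean is therefore within $C$ of that mode. This gives (ii).

The smoothed density is proportional to $e^{-|x|^2/2+\ell(x)}$, where $\ell(x)=\log\mathbb E e^{\bar x^\top x-|\bar x|^2/2}$ is convex and $R$-Lipschitz. Put $\bar\ell(x)=\min_y\{\ell(y)+|x-y|^2/4\}$. Both $\bar\ell$ and $|x|^2/4-\bar\ell$ are convex, and $0\le\ell-\bar\ell\le R^2$. Take $V=|x|^2/2-\bar\ell$ plus a normalizing constant. ∎

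**Lemma A.3.** *Let $x$ be $\kappa$-regular and let $f:\mathbb R^k\to[0,1]$ be $b$-tame.*

*(i) For $0<s<1$ there is a Borel set $E_s$ with $\mathbb P(Ax\in E_s)\le C\sqrt s$ such that $|f(\zeta')-f(\zeta)|\le s^{1/4}$ whenever $\zeta\notin E_s$ and $|\zeta'-\zeta|\le s$.*

*(ii) For every $\eta>0$, some polynomial of degree at most $J(k,b,\kappa,\eta)$ is within $\eta$ of $f(Ax)$ in $L^2$.*

*Proof.* Translate so that $\mathbb EAx=0$. Cut the centered cube of side $rs$, where $r=\lceil s^{-1-1/(4k)}\rceil$, into cubes of side $s$. Use as levels the multiples of $s^{1/4}$ in $[0,1]$. Let $E_s$ consist of the exterior, the boundary layer of subcubes, and all subcubes that meet a subcube mixed at one of these levels.

By Lemma A.2(ii), the first two parts have probability at most $C\sqrt s$. By Lemma A.1, the last part has probability at most $Cs^{-1/4}r^{k-1}s^k\le C\sqrt s$. If $\zeta\notin E_s$ and $|\zeta'-\zeta|\le s$, the two points lie in intersecting unmixed subcubes. No level separates their values, which proves (i).

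It follows that $f$ is within $Cs^{1/4}$ in $L^2$ of a step function on this grid that takes values among the levels and vanishes outside the cube. For fixed $s$ there are finitely many such functions. Each can be approximated by polynomials in $L^2(e^{-c|\zeta|^2}d\zeta)$. Lemma A.2(ii) now gives (ii). ∎

## B PROOF OF THE CORRELATION LEMMA

Write $w=\Pi_L(z-\mathbb Ez)$. Define the tensor-valued polynomials
$$\mathcal A_j(z)=\nabla_\zeta^j\Big|_{\zeta=0}\frac{e^{\zeta^\top z}}{\mathbb Ee^{\zeta^\top z}},$$
so that $\mathcal T_j(y)=\mathbb E[y\mathcal A_j(z)]$.

**Lemma B.1.** *For $1\le j\le D$, with constants that may also depend on $D$,*
$$\|\mathcal T_j(y)\|\le C\|y\|_{L^2}\qquad\text{and}\qquad\big\|\mathbb E[\mathcal A_j(z)\mid w]\big\|\le C(1+|w|)^j.$$

*Proof.* Let $q=\langle S,\mathcal A_j\rangle$ for a symmetric tensor $S$ of unit norm. The generating function shows that $\mathbb E\nabla^iq=0$ for $0\le i<j$ and that $\nabla^jq=j!\,S$. Applying Lemma A.2(i) entrywise, from $i=j-1$ downward, gives
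$$\mathbb E\|\nabla^iq\|^2\le C\qquad(0\le i\le j).\tag{B.1}$$
The first claim follows by Cauchy–Schwarz.

For the second claim, let $\pi^\circ\propto e^{-V}$. We show that $\pi^\circ(\cdot\mid w)$ and $\pi^\circ(\cdot\mid w')$ have a coupling $(z,z')$ with
$$|z-z'|\le(1+\kappa^2)|w-w'|\quad\text{almost surely}.$$
Run the stationary Langevin diffusions of the two conditional laws on $L^\perp$ with the same Brownian motion. The potential $V$ is $1/\kappa$-strongly convex and $\nabla V$ is $\kappa$-Lipschitz. Hence the distance $r$ between the diffusions satisfies $\dot r\le-r/\kappa+\kappa|w-w'|$. Any weak limit point of their joint law, as time tends to infinity, is the required coupling.

Expanding $q(z)$ in a Taylor series at $z'$ gives
$$\mathbb E^\circ\big[|q|\mid w\big]\le C\sum_{i=0}^j|w-w'|^i\,\mathbb E^\circ\big[\|\nabla^iq\|\mid w'\big].$$
Integrate over $w'$ under $\pi^\circ$. The laws $\pi^\circ$ and that of $z$ agree up to a factor $e^{2\kappa}$, as do their conditional laws. Cauchy–Schwarz, (B.1) and Lemma A.2(ii) therefore give $\mathbb E[|q|\mid w]\le C(1+|w|)^j$. Take the supremum over $S$. ∎

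*Proof of Lemma 1.* Let $\sigma^2=\operatorname{Var}F$. If $\sigma=0$, then $Y=0$ and there is nothing to prove. Otherwise identify $L$ with $\mathbb R^l$ and regard $F$ as a function of $w$.

**Stage 1: a flat cube.** The density of $w$ is at least some $c_0>0$ on $[0,1]^l$. Put $\eta=1/(2\beta)$ and choose an integer $j_0$ with $(j_0\eta)^{-2}<c_0/2$. Consider the levels $\mathbb EF+j\eta\sigma$ for $|j|\le j_0$.

Cut $[0,1]^l$ into $r^l$ subcubes. By Lemma A.1, for a large constant $r$, at least half of them are unmixed at all these levels. Together they have probability at least $c_0/2$. By Chebyshev's inequality, they cannot all lie in $\{|F-\mathbb EF|\ge j_0\eta\sigma\}$. So on some subcube $\mathcal C$, the values of $F$ lie between two consecutive levels. Let $s_0$ be one of these values. Then $|F-s_0|\le\eta\sigma$ on $\mathcal C$.

**Stage 2: a moment gap.** Put $\lambda=\psi'(s_0)$ and
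$$\chi=\psi(F)-\psi(s_0)-\lambda(F-s_0).$$
Then $Y=\mathcal T(\chi)$ and $(F-s_0)^2/(2\beta)\le\chi\le\beta(F-s_0)^2/2$. Thus $\mathbb E\chi\ge\sigma^2/(2\beta)$, while $\chi\le\sigma^2/(8\beta)$ on $\mathcal C$. The function $\rho=\chi/\mathbb E\chi$ is nonnegative, has mean one, and is at most $1/4$ on $\mathcal C$.

We claim that there are an even $D$ and a constant $c>0$, the same for all instances, such that
$$\Delta:=\max_{1\le j\le D}\big\|\mathbb E[\rho\,w^{\otimes j}]-\mathbb E[w^{\otimes j}]\big\|\ge c.\tag{B.2}$$
Suppose not. Then there are instances with laws $\nu_i$ of $w$ and reweighted laws $\mu_i=\rho_i\nu_i$ whose moments up to order $2i$ differ by less than $1/i$. Pass to a subsequence on which $l$ and $\mathcal C$ are fixed and $\nu_i$ converges weakly to some $\nu$.

By Lemma A.2(ii), all moments of $\nu_i$ converge to those of $\nu$, and $\nu$ has Gaussian tails. So $\nu$ is determined by its moments, and the method of moments shows that $\mu_i$ also converges weakly to $\nu$. Take a nonzero continuous $h\ge0$ supported in $\mathcal C$. In the limit, $\int h\,d\nu\le\frac14\int h\,d\nu$. But the lower density bound gives $\int h\,d\nu>0$. This contradiction proves (B.2).

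**Stage 3: comparison of norms.** For $\zeta\in L$ we have
$$\mathbb E[\rho e^{\zeta^\top w}]-\mathbb E[e^{\zeta^\top w}]=\mathbb E[e^{\zeta^\top w}]\left(\frac{\mathbb E[\rho e^{\zeta^\top z}]}{\mathbb E[e^{\zeta^\top z}]}-1\right).$$
Differentiate at zero. The moments of $w$ are bounded, so $\Delta\le C\|\mathcal T(\rho)_L\|$.

Since $\rho$ is a nonnegative function of $w$ and $D$ is even, Lemma B.1 and (B.2) give
$$\|\mathcal T(\rho)\|\le C\,\mathbb E\big[\rho\,(1+|w|^2)^{D/2}\big]\le C(1+\Delta)\le C\Delta.$$
Hence $\|\mathcal T(\rho)_L\|\ge c\max\{\|\mathcal T(\rho)\|,1\}$. Multiplying by $\mathbb E\chi\ge\sigma^2/(2\beta)$ proves the lemma. ∎

## C ANALYSIS OF THE ESTIMATOR

*Proof of Theorem 1.* It suffices to obtain error $C\epsilon^2$ for all $\epsilon$ below a small constant, since we can then rescale $\epsilon$. The algorithm commutes with translations, so assume $\mathbb Ex=0$. Write $F(x)=f(Ax)$. Set $\theta=\epsilon^{36}$ and $N=\lceil C_0\log(1/\epsilon)\rceil$, with $C_0$ chosen in Stage 4.

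**Stage 1: the posterior.** Let $\mathcal F_i$ be generated by the batches, directions and measurements $s_j$ with index $j<i$. The algorithm sees $x^\star$ only through these measurements. By Bayes' rule, the law of $x^\star$ given $\mathcal F_i$ is
$$p_i=\omega_ip/Z_i,\qquad Z_i=\int\omega_ip.$$
This remains true after conditioning on batch $i$ and on $e_i$. Write $\mathbb E_i$ and $\operatorname{Var}_i$ for moments under $p_i$.

The convex part of $-\log p_i$ has curvature between $\Lambda_i/\kappa$ and $\kappa\Lambda_i$, and the perturbation $H$ is unchanged. Thus $z=\Lambda_i^{1/2}x$ is $\kappa$-regular under $p_i$.

Given $\mathcal F_i$ and $e_i$, the measurement $s_i$ has a density $h$ with some mean $\bar s$ and variance at most $C$. Also $Z_{i+1}/Z_i=\sqrt{2\pi}\,h(s_i)$. Cauchy–Schwarz against the weight $1+(s-\bar s)^2$ gives $\int\sqrt h\le C$. Iterating gives $\mathbb EZ_N^{-1/2}\le C^N$. Since $Z_i$ is nonincreasing, Markov's inequality shows that, with probability at least $1-\epsilon^2$,
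$$Z_i\ge\epsilon^{C_1}\quad\text{for all }i\le N,\tag{C.1}$$
where $C_1$ depends on $C_0$.

**Stage 2: sampling error.** Each quantity computed from batch $i$ is a fixed polynomial in ratios of empirical means. The numerators estimate $\mathbb E[\omega_i(x)\,\tilde y\,z^\alpha]$ for $\tilde y\in\{1,y,y'\}$ and $|\alpha|\le D$, and the denominator estimates $Z_i$.

We have $\omega_i\le1$ and $\mathbb E|x|^{4D}\le Cd^{2D}$. Also $\|\Lambda_i\|\le2^N$, because $\Lambda_{i+1}\preceq2\Lambda_i$. So every summand has second moment at most $(d/\epsilon)^C$. When $Z_i\ge\epsilon^{C_1}$, the map from these means to the cumulants is $(d/\epsilon)^C$-Lipschitz within distance $\epsilon^{C_1}/2$ of the true means.

Batch $i$ is independent of $\mathcal F_i$. Take $n=(d/\epsilon)^{C_2}$ with $C_2$ large. On $\{Z_i\ge\epsilon^{C_1}\}$, Chebyshev's inequality then gives the following with conditional probability at least $1-\epsilon^3$:
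$$\text{the estimates of }\mathcal T(F),\ \mathcal T(\psi(F))\text{ and }\mathbb E_iF\text{ under }p_i\text{ have error at most }\epsilon^3.\tag{C.2}$$

**Stage 3: removing resolved directions.** Put $M_i=A\Lambda_i^{-1/2}$, so that $F=f(M_iz)$. Let $L_i$ be spanned by the right singular vectors of $M_i$ with singular value at least $\theta$. Define
$$\widetilde F_i=f\big(M_i\mathbb E_iz+M_i\Pi_{L_i}(z-\mathbb E_iz)\big).$$
This is a $b$-tame function of $\Pi_{L_i}z$.

By Lemma A.2(i), the arguments of $f$ in $F$ and $\widetilde F_i$ differ by at most $C\theta^2$ in mean square. They are therefore more than $\sqrt\theta$ apart with $p_i$-probability at most $C\theta$. Lemma A.3(i) gives
$$\mathbb E_i(F-\widetilde F_i)^2\le\theta^{1/4}+p_i\big(Ax\in E_{\sqrt\theta}\big)+C\theta.$$
The posterior $p_i$ averages to $p$, so the right side has expectation at most $C\theta^{1/4}=C\epsilon^9$. Hence, with probability at least $1-C\epsilon^3$,
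$$\|F-\widetilde F_i\|_{L^2(p_i)}\le\epsilon^3.\tag{C.3}$$

**Stage 4: progress.** Let $I_i$ indicate that (C.2) and (C.3) hold at step $i$ and that $\operatorname{Var}_iF\ge\epsilon^2$. It is determined before $e_i$ is drawn.

Suppose $I_i=1$. Then $\operatorname{Var}_i\widetilde F_i\ge\epsilon^2/4$. Lemma 1, applied to $\widetilde F_i$, gives $Y$ with $\|Y_{L_i}\|\ge c\max\{\|Y\|,\epsilon^2\}$. By (C.2), (C.3), Lemma B.1 and $|\psi'|\le\beta$, the span computed by the algorithm contains a list $\widehat Y$ with $\|\widehat Y-Y\|\le C\epsilon^3$. For small $\epsilon$ this implies $\|\widehat Y_{L_i}\|\ge c\|\widehat Y\|>0$.

Let $Y^a$ denote the one or two orthonormal basis elements, and put $X_i=|\Pi_{L_i}e_i|^2$. Averaging over the choice of fibre,
$$\mathbb E_{e_i}X_i\ge\frac12\sum_a\|Y^a_{L_i}\|^2\ge\frac{\|\widehat Y_{L_i}\|^2}{2\|\widehat Y\|^2}\ge c_1,\tag{C.4}$$
where $c_1>0$ does not depend on $C_0$.

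We next bound $\sum_iX_i$ on every sample path. Let $\Phi_i=\det(M_iM_i^\top+\theta^2I)$, which lies in $[\theta^{2k},2^k]$. The update rule gives
$$M_{i+1}M_{i+1}^\top=M_i\big(I-\tfrac12e_ie_i^\top\big)M_i^\top.$$
By the matrix determinant lemma,
$$\frac{\Phi_{i+1}}{\Phi_i}=1-\tfrac12e_i^\top M_i^\top(M_iM_i^\top+\theta^2I)^{-1}M_ie_i\le1-\frac{X_i}4.$$
Therefore $\sum_{i<N}X_i\le4k\log(2/\theta^2)$.

Since $e^{-X}\le1-X/2$ on $[0,1]$, (C.4) yields $\mathbb E\exp\big(\sum_{i<N}(c_1I_i/2-X_i)\big)\le1$. Consequently, for large $C_0$,
$$\mathbb P(I_i=1\text{ for all }i<N)\le e^{-c_1N/2}(2/\theta^2)^{4k}\le\epsilon^2.$$

**Stage 5: conclusion.** Let $i^*$ be the first step with $\operatorname{Var}_iF<\epsilon^2$. The preceding stages show that
$$\mathbb P(i^*\ge N)\le2\epsilon^2+CN\epsilon^3\le C\epsilon^2.$$
Posterior variances form a bounded supermartingale. Optional stopping gives
$$\mathbb E\big(\mathbb E_NF-F(x^\star)\big)^2=\mathbb E\operatorname{Var}_NF\le\mathbb E\operatorname{Var}_{i^*\wedge N}F\le C\epsilon^2.$$
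By (C.1) and (C.2), the output is within $\epsilon^3$ of $\mathbb E_NF$, except with probability at most $2\epsilon^2$. Both numbers lie in $[0,1]$, so the error bound follows. The running time is polynomial in $n$, $N$ and $d^D$. ∎

*Proof of Corollary 1.* Let $u_R$ be $u$ clipped to $[-R,R]$, where $R=C'\log(d/\epsilon)$. Clipping preserves tameness. Apply Theorem 1 with accuracy $\epsilon/R$ to
$$F=\frac{u_R+R}{2R},\qquad y=F+\frac{\xi}{2R},\qquad y'=y^2.$$
Here $\psi(s)=s^2+\mathbb E\xi^2/(4R^2)$ is $2$-curved.

Labels built from $u$ in place of $u_R$ differ on some sample with probability at most $(dR/\epsilon)^CBe^{-4R}$. For large $C'$ this is at most $\epsilon^2/R^2$, and also $\|u-u_R\|_{L^2}\le\epsilon$. Thus $2R\widehat F-R$ has mean squared error $O(\epsilon^2)$. Rescale $\epsilon$. ∎

## D CUMULATIVE AVERAGE REGRET ANALYSIS

The next lemma shows that weighting by the opponent's strength supplies the second label. It needs $Q$ only to constant accuracy.

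**Lemma D.1.** *There are $\eta_0,\beta>0$, depending only on $B$, with the following property. If $Q:\mathbb R^d\to[0,1]$ satisfies $\|Q-F\|_{L^2(p)}\le\eta_0$, then*
$$\mathbb E[oQ(x')\mid x]=\psi(F(x))$$
*for a $\beta$-curved $\psi$ on $(0,1)$. Here $o$ is the outcome of a duel between $x$ and an independent $x'\sim p$.*

*Proof.* Write $U=u(x')$ and $G_Q(a)=\mathbb E[Q(x')g(a-U)]$. The identity holds with $\psi=G_Q\circ G^{-1}$.

Let $\mathbb E_a$ denote expectation under the density $\rho_a=\dot g(a-U)/G'(a)$ relative to $p$. Using $\ddot g=(1-2g)\dot g$, differentiation gives
$$\psi'(G(a))=\mathbb E_aQ\in[0,1],\qquad\psi''(G(a))=2\operatorname{Cov}_a\big(Q,\phi_a(U)\big),$$
where $\phi_a(s)=(g(a)-g(a-s))/G'(a)$.

The logistic link satisfies $e^{-|s|}\le\dot g(a-s)/\dot g(a)\le e^{|s|}$. By Assumption 1, $c\le G'(a)/\dot g(a)\le C$. Hence, uniformly in $a$,
$$ce^{-|U|}\le\rho_a\le Ce^{|U|},\quad \phi_a'(s)\ge ce^{-|s|},\quad|\phi_a(s)|\le Ce^{|s|},\quad G'(s)\ge ce^{-|s|}.\tag{D.1}$$
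Since $\mathbb Ee^{4|U|}\le B$, Cauchy–Schwarz gives $|\operatorname{Cov}_a(h,\phi_a(U))|\le C\|h\|_{L^2(p)}$ for every $h$.

For an independent copy $(\tilde U,\tilde\rho_a)$,
$$2\operatorname{Cov}_a(F,\phi_a(U))=\mathbb E\big[\rho_a\tilde\rho_a\,(G(U)-G(\tilde U))(\phi_a(U)-\phi_a(\tilde U))\big].$$
The integrand is nonnegative because $G$ and $\phi_a$ are increasing. Assumptions 1 and 2 and the Paley–Zygmund inequality give an event of constant probability on which $|U|,|\tilde U|\le C$ and $|U-\tilde U|\ge c$. By (D.1), the integrand is bounded below by a constant on this event.

Therefore $c-C\eta_0\le\psi''\le C$. Choose $\eta_0$ small. ∎

*Proof of Theorem 2.* The function $F=G\circ u$ is $(k,b)$-tame because $G$ is strictly increasing.

We first analyze $Q$. For labels in $[0,1]$, consider clipped least squares over a linear space of dimension $D_0$, using $n_0$ samples. Its expected squared $L^2(p)$ error is at most $CD_0(1+\log n_0)/n_0$ plus eight times the best squared approximation error in that space (Györfi et al., 2002, Theorem 11.3). By Lemma A.3(ii) and Markov's inequality, a constant degree $J$ and $n_0=(2d)^C$ samples make each fit $\eta_0/2$-accurate with probability at least $9/10$.

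Use $r=O(\log(1/\epsilon))$ independent fits $Q_j$. With probability at least $1-\epsilon^2$, at least $3r/4$ of them are accurate. At every point, at least half of all fits are as far from $F$ as their median is. On this event, therefore,
$$|Q-F|^2\le\frac4r\sum_{j\text{ accurate}}|Q_j-F|^2$$
pointwise, and so $\|Q-F\|_{L^2(p)}\le\eta_0$.

Given such a $Q$, Lemma D.1 allows us to apply Theorem 1 to the stored samples. After at most $(d/\epsilon)^{C_3}$ exploration rounds, every later item satisfies $\mathbb E(\widehat F-F)^2\le2\epsilon^2$.

In a later round, the chosen arm is within $2\max_a|\widehat F(x_{t,a})-F(x_{t,a})|$ of the best value of $F$. By (D.1), its utility gap is at most
$$C\max_ae^{|u(x_{t,a})|}\cdot\max_a|\widehat F(x_{t,a})-F(x_{t,a})|.$$
By Cauchy–Schwarz, this has expectation at most $CK\epsilon$. Any round has expected regret at most $CK$, so
$$\mathbb ER_T\le CK\big((d/\epsilon)^{C_3}+\epsilon T\big).$$
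Take $c=1/(C_3+1)$ and $\epsilon=dT^{-c}$. If $\epsilon\le1/2$, this is the claimed bound, and the running time is polynomial in $d,K,T$. Otherwise the learner plays fixed arms, and its regret is at most $CKT\le2CKdT^{1-c}$. ∎

## E PROOF OF THE LOWER BOUNDS

**A family of hidden planes.** Put $\vartheta=d^{-1/4}/2$. Random sampling and concentration on the sphere give at least $e^{c'\sqrt d}$ matrices $A\in\mathbb R^{2\times d}$ with orthonormal rows, zero first column, and $\|AA'^\top\|\le\vartheta$ for all distinct pairs. Here $c'>0$ is absolute.

For $\zeta\in\mathbb R^2$ and $0<\varrho\le1$, define
$$s_\infty(\zeta)=\operatorname{sign}\operatorname{Re}(\zeta_1+\mathrm i\zeta_2)^m,\qquad s_\varrho(\zeta)=s_\infty(\zeta)\mathbf 1\{|\zeta|\le\varrho\}.$$
Both functions change sign under rotation by $\pi/m$. They are therefore orthogonal to all polynomials of degree less than $m$, under every radial weight.

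For either function $s$, the Hermite expansion gives
$$\big|\mathbb E[s(Ax)s(A'x)]\big|\le\sum_j\vartheta^j\|s^{=j}\|^2=\mathbb E[s(\zeta)s(\zeta')].$$
Here $s^{=j}$ is the degree-$j$ component and $\zeta,\zeta'$ are $\vartheta$-correlated standard Gaussians. For $s_\infty$ the right side is at most $\vartheta^m$.

For $s_\varrho$, consider the density of $(\zeta,\zeta')$ relative to an independent pair. It equals $(1-\vartheta^2)^{-1}\exp\big(\vartheta\zeta^\top\zeta'/(1-\vartheta^2)\big)$ times two radial factors, each at most one. The first $m$ Taylor terms of the exponential integrate to zero against $s_\varrho(\zeta)s_\varrho(\zeta')$. The remainder contributes at most $(2\vartheta\varrho^2)^m$.

Put $h_A(x,x')=(s(Ax)-s(Ax'))/2$. Let $\gamma=d^{-m/8}$ for $s=s_\infty$, and $\gamma=\varrho^md^{-m/8}$ for $s=s_\varrho$. Then $|h_A|\le1$ and $|\langle h_A,h_{A'}\rangle|\le\gamma^2/2$ for $A\ne A'$.

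Suppose $|\phi|\le1$ and $|\langle\phi,h_A\rangle|>\gamma$ for $r$ matrices $A$. Cauchy–Schwarz, applied to the signed sum of these $h_A$, gives $r^2\gamma^2\le r+r^2\gamma^2/2$. Hence
$$\#\{A:|\langle\phi,h_A\rangle|>\gamma\}\le2/\gamma^2.\tag{E.1}$$

*Proof of Theorem 3.* Every query has the form $\phi_0(x,x')+\phi_1(x,x')(2o-1)$ with $|\phi_1|\le1$. Also $\mathbb E[2o-1\mid x,x']=\tanh\big((u(x)-u(x'))/2\big)$.

Describe an output rule by $\phi(x,x')\in[-1,1]$, where $(1+\phi)/2$ is the expected share of its two plays given to the first item. Its regret per round is
$$\tfrac12\mathbb E\big[|u(x)-u(x')|-\phi\cdot(u(x)-u(x'))\big],$$
and the integrand is nonnegative. The utilities below are semialgebraic functions of at most three linear forms, with complexity depending only on $m$. They are therefore $(3,b)$-tame for some $b=b(m)$.

*(a)* Take $u_A(x)=s_\infty(Ax)$. Then $\mathbb E[2o-1\mid x,x']=\tanh(1)\,h_A$. The default answer $\mathbb E\phi_0$ is valid whenever $|\langle\phi_1,h_A\rangle|\le\gamma$. If also $|\langle\phi,h_A\rangle|\le\gamma$, the regret is at least $1/2-\gamma$.

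*(b)* Put $\delta=\sqrt\tau$ and $\varrho=\delta^{1/m}$. Take
$$u_A(x)=\operatorname{sign}(x_1)+\delta s_\varrho(Ax),\qquad\Delta_0=\tfrac12(\operatorname{sign}x_1-\operatorname{sign}x_1').$$
By Taylor's theorem, $\mathbb E[2o-1\mid x,x']$ is within $\delta^2/2$ of $\tanh\Delta_0+\delta\operatorname{sech}^2(\Delta_0)h_A$. For large $d$ we have $\gamma\le\delta/2$. So the default answer $\mathbb E[\phi_0+\phi_1\tanh\Delta_0]$ is valid whenever $|\langle\phi_1\operatorname{sech}^2\Delta_0,h_A\rangle|\le\gamma$.

The event $\{\Delta_0=0\}$ has probability $1/2$ and is independent of $h_A$. Also $\mathbb E|h_A|\ge\frac12\mathbb E|s_\varrho|\ge c\varrho^2$. If $|\langle\phi\mathbf 1\{\Delta_0=0\},h_A\rangle|\le\gamma$, then for large $d$ the regret is at least
$$\delta(c\varrho^2-\gamma)\ge c\,\delta\varrho^2=c\,\tau^{1/2+1/m}.$$

In both parts, let the oracle return the default answer whenever it is valid. Fix the learner's random seed and run it on the default answers, which do not depend on $A$. By (E.1), at most $2(e^{c\sqrt d}+1)/\gamma^2$ matrices violate one of the conditions above. For small $c$ and large $d$, this is at most half of the family. Averaging over $A$ and the seed gives a matrix for which the claimed bound holds. ∎
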